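# Bounded reciprocal gains cannot stabilize high-order consensus below an algebraic connectivity of order $(\log N)^{-n}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider consensus among $N$ agents with $n\ge3$ integrators each, under relative feedback. With identical fixed gains, stability is known to be lost when the algebraic connectivity $\lambda_2$ tends to zero. We extend this limitation to heterogeneous networks, which do not decouple into modes. On an undirected graph, let every agent have its own dynamics and every edge its own controller, used by both endpoints. If these are uniformly bounded and nondegenerate at low frequencies, then consensus requires $\lambda_2\ge c(\log N)^{-n}$, however they are tuned. More generally, heterogeneity of relative size $\delta$ gives a threshold of order $(1+\delta\log N)^{-n}$. For small $\delta$, we show that this order is attained when dense feedback with signed weights is allowed. On lattices and planar graphs with bounded degrees and with weights bounded above and below, the number of unstable poles grows linearly in $N$. We also give a weaker bound for normal directed Laplacians, which contains the known theorem for that case, and show by example that reciprocity cannot simply be omitted.

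## I. Introduction

A basic question about a distributed controller is whether it keeps working as the network grows. For consensus among chains of $n\ge3$ integrators [1], Tegling, Bamieh and Sandberg [2] gave a negative answer. They proved that fixed gains fail in any family of graphs with normal Laplacians in which $\mathrm{Re}\,\lambda_2\to0$, and they later removed the normality requirement [3]. Leader-follower versions, with identical dynamic controllers, go back to Barooah and Hespanha [4] and Yadlapalli *et al.* [5].

In these works, all agents are alike and a single Laplacian multiplies every derivative. The closed loop then splits into scalar polynomials, one per Laplacian eigenvalue. Herman *et al.* [6] allow a different Laplacian for each state, but only on rings of identical agents, where the matrices still commute. The structure of the coupling does matter: the serial consensus of Hansson and Tegling [7] is stable at every size, using products of Laplacians that reach $n$ hops.

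We ask whether the instability can be avoided by *tuning*. Suppose a designer who knows the whole graph chooses the gains separately for each edge and each derivative, within fixed bounds, and chooses them anew for each $N$. The coupling matrices then need not commute, and the scalar Routh–Hurwitz argument is unavailable. We know of no earlier instability theorem for this setting on general graphs.

For undirected graphs, we prove that stability requires
$$
\lambda_2^{1/n}\,(1+\delta\log N)>c ,\tag{1}
$$
where $\delta$ measures the deviation from a fixed homogeneous design. The quantity $\delta$ is bounded whenever the gains are bounded, the position gains are bounded away from zero, and the gains are *reciprocal*, that is, equal at the two ends of each edge. Unequal masses, lags and measurement delays are covered too. We also count the unstable poles and prove that (1) has the right order for the class of perturbations we treat. For normal directed Laplacians, $\log N$ is replaced by a local eigenvalue count. Setting $\delta=0$ gives the main theorem of [2].

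The proof adapts the "artificial lacuna" method of Markus and Matsaev [8], see also [9], to obtain estimates with constants independent of $N$. The logarithm is analogous to the one in Kahan's theorem on nearly Hermitian matrices [10], whose extremal example motivates ours.

Section II sets up the model. Section III contains the main result and the graph classes it affects. Section IV gives two examples that delimit it, and Section V concludes.

## II. Problem setup

### A. Network model and definitions

Let $\mathcal G$ be a graph on $N\ge3$ nodes with a spanning tree, neighbor sets $\mathcal N_i$ and edge weights $w_{ij}>0$. Its Laplacian is given by $[L_{\mathcal G}x]_i=\sum_{j\in\mathcal N_i}w_{ij}(x_i-x_j)$. If $\mathcal G$ is undirected, the eigenvalues are $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$.

We write $\mathbf j=\sqrt{-1}$, $\|\cdot\|$ for the Euclidean and spectral norms, and $|L|=(L^*L)^{1/2}$. Eigenvalues and zeros are counted with multiplicity.

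### B. Heterogeneous $n^{\text{th}}$ order consensus

Static relative feedback for $n^{\text{th}}$ order integrators has the form
$$
x^{(n)}=-\sum_{k=0}^{n-1}L_kx^{(k)},\qquad L_k\mathbf 1=0 .\tag{2}
$$
Its characteristic matrix is $P(s)=s^nI+\sum_ks^kL_k$. The algorithm in [2], [3] is the case $L_k=a_kL_{\mathcal G}$.

We also allow agent $i$ to have the transfer function $1/(s^nm_i(s))$, and edge $(i,j)$ the controller $k_{ij}(s)$. Then
$$
[P(s)v]_i=s^nm_i(s)v_i+\sum_{j\in\mathcal N_i}w_{ij}k_{ij}(s)(v_i-v_j).\tag{3}
$$
Individually tuned static gains correspond to $m_i=1$ and $k_{ij}(s)=\sum_{k<n}a_{k,ij}s^k$.

In *leader-follower* consensus, $x_1\equiv0$ and the first row and column of $P$ are deleted.

### C. Conditions for consensus and admissibility

Consensus means that $x_i^{(k)}-x_j^{(k)}\to0$ for all $i,j$, all $k<n$ and all initial conditions. As in [2], a design for a family of graphs with $N\to\infty$ is *admissible* if it reaches consensus on every member. Unlike [2], we let the design depend on the member.

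The *poles* are the zeros of $\det P$, and a pole $s$ is *unstable* if $\mathrm{Re}\,s>0$. It then gives a growing solution $e^{st}v$ with $P(s)v=0$. In the leaderless case, $v$ is not a multiple of $\mathbf 1$, because $P(s)\mathbf 1\ne0$ in (2), and also in (3) wherever the $m_i$ are nonzero. One such pole therefore rules out consensus.

## III. Inadmissibility of heterogeneous high-order consensus

### A. Underlying assumptions

Only the behavior of $P$ near $s=0$ is constrained.

**Assumption 1 (Fixed nominal design).** The radius $r>0$ and the scalar function $a(s)$ do not depend on $N$. The function $a$ is analytic on $|s|\le r$, and $a(0)=1$.

**Assumption 2 (Heterogeneity at most $\delta$).** We have
$$
P(s)=s^nI+a(s)L+\Delta(s),
$$
where $L$ is real and normal, its nonzero eigenvalues have positive real parts, and $\Delta$ is analytic on $|s|\le r$. For some $\theta\in[0,1]$,
$$
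\|W^{-\theta}\Delta(s)W^{\theta-1}\|\le\delta|s|,\qquad W=|L|+|s|^nI,\quad 0<|s|\le r.\tag{4}
$$

The number $\delta$ need not be small. The following condition can be checked agent by agent and edge by edge.

**Assumption 3 (Bounded reciprocal dynamics).** In (3), $\mathcal G$ is undirected and $k_{ij}=k_{ji}$. The functions $m_i,k_{ij}$ are analytic on $|s|\le r$ and real for real $s$. On this disc, $0<|m_i|\le\kappa$ and $|k_{ij}|\le\kappa$. Moreover, $m_i(0),k_{ij}(0)\ge1/\kappa$. The constants $r$ and $\kappa$ do not depend on $N$.

For static reciprocal gains, this asks only that $|a_{k,ij}|\le a_{\max}$ and $a_{0,ij}\ge a_{\min}>0$. Bounded actuator lags and bounded reciprocal delays in the measured differences are allowed as well.

**Lemma 1.** *Under Assumption 3, let $M_0=\mathrm{diag}\{m_i(0)\}$. Then $M_0^{-1/2}PM_0^{-1/2}$ satisfies Assumptions 1–2 with $a=1$, $\theta=1/2$, $\delta=2\kappa^2/r$ and a symmetric $L$. The ordered eigenvalues of $L$ are within a factor $\kappa^2$ of those of $L_{\mathcal G}$. With a leader, the same holds for the grounded Laplacian.*

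*Proof.* Let $L_0$ be the Laplacian with weights $w_{ij}k_{ij}(0)$, and put $L=M_0^{-1/2}L_0M_0^{-1/2}$. The eigenvalue comparison follows from the Courant–Fischer theorem.

By the Schwarz lemma, $|m_i(s)/m_i(0)-1|$ and $|k_{ij}(s)/k_{ij}(0)-1|$ are at most $\delta|s|$. Hence $|u^*(P(s)-s^nM_0-L_0)v|$ is at most
$$
\delta|s|\Big(|s|^n\sum_im_i(0)|u_i||v_i|+\sum_{\{i,j\}}w_{ij}k_{ij}(0)|u_i-u_j||v_i-v_j|\Big).
$$
By Cauchy–Schwarz, this is at most $\delta|s|(u^*W_0u)^{1/2}(v^*W_0v)^{1/2}$, where $W_0=|s|^nM_0+L_0$. After scaling, this is (4). With a leader, take $u_1=v_1=0$. ∎

The same calculation shows that (4) holds with a given $a$ and $\delta$ for reciprocal dynamics with $|m_i(s)-1|\le\delta|s|$ and $|k_{ij}(s)-a(s)|\le\delta|s|$.

### B. Main result

For $0<t_1\le t_2$, let $\nu[t_1,t_2]$ be the number of eigenvalues of $L$ with modulus in $[t_1,t_2]$.

**Theorem 2.** *Let $n\ge3$ and let Assumptions 1–2 hold. There is a constant $c>0$, depending only on $n$, $a$ and $r$, with the following properties.*

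*(a) If $L$ is symmetric and has an eigenvalue $\lambda>0$ with*
$$
\lambda^{1/n}(1+\delta\log N)\le c,
$$
*then there is an unstable pole.*

*(b) If $L$ is symmetric, $0<t_1\le t_2$ and $t_2^{1/n}(1+\delta)\le c$, then the number of poles with $\mathrm{Re}\,s\ge t_1^{1/n}/10$ is at least*
$$
\nu[t_1,t_2]-\nu[t_1/2,2t_2]\exp\Big(-\frac{c}{\delta\,t_2^{1/n}}\Big).\tag{5}
$$
*For $\delta=0$, the exponential is read as zero.*

*(c) If $L$, not necessarily symmetric, has an eigenvalue $\lambda\ne0$ with*
$$
|\lambda|^{1/n}\big(1+\delta\,\nu[\,|\lambda|/2,\,2|\lambda|\,]\big)\le c,
$$
*then there is an unstable pole.*

In the homogeneous system, each small eigenvalue $\lambda$ produces a pole near $e^{\mathbf j\pi/n}\lambda^{1/n}$. When the eigenvalues are closely spaced, there may be no contour around these poles on which $\Delta$ is a small perturbation. We will show that the poles can then disappear only if the eigenvalue count grows exponentially.

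We need two lemmas. For $t>0$, define
$$
\Sigma_t=\{\zeta:\ \mathrm{Re}\,\zeta\le\log(2t),\ -3\pi/4\le\mathrm{Im}\,\zeta\le\pi/4\}.
$$
For a matrix $X$, write $\langle X\rangle=\Omega^{-\theta}X\Omega^{\theta-1}$, where $\Omega=|L|+|e^\zeta|I$.

**Lemma 3.** *There is $t_0>0$, depending only on $n,a,r$, such that the following holds for $t\le t_0$. There is an injective analytic map $\zeta\mapsto s$ on a neighborhood of $\Sigma_t$ such that, on $\Sigma_t$, we have $|s|<r$, $\mathrm{Re}\,s\ge0.15\,|e^\zeta|^{1/n}$ and*
$$
F(\zeta):=\frac{P(s)}{a(s)}=L-e^\zeta I+D(\zeta),\qquad\|\langle D(\zeta)\rangle\|\le6\delta t^{1/n}.
$$

*Proof.* The function $\sigma=s\,a(s)^{-1/n}$ has derivative $1$ at the origin. On a small disc in the $\sigma$-plane, it thus has an analytic inverse satisfying
$$
|s-\sigma|\le|\sigma|/10,\qquad|s|<r,\qquad1/2\le|a(s)|\le2 .
$$
Put $\sigma=e^{(\zeta+\mathbf j\pi)/n}$, which lies inside this disc if $t_0$ is small. Then $s^n/a(s)=-e^\zeta$. Since $n\ge3$, we have $0<\arg\sigma\le5\pi/12$, and so
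$$
\mathrm{Re}\,s\ge(\cos(5\pi/12)-0.1)|\sigma|\ge0.15|\sigma| .
$$
Finally, $D=\Delta/a$, and $W\preceq2\Omega$ with $W$ and $\Omega$ commuting. By (4), $\|\langle D\rangle\|\le4\delta|s|\le4.4\,\delta(2t)^{1/n}\le6\delta t^{1/n}$. ∎

For $z=x+\mathbf jy$, let $|z|_\infty=\max\{|x|,|y|\}$. If $|y|\le5\pi/4$, then
$$
\frac{|1-e^z|}{1+|e^z|}=\frac{\sqrt{\sinh^2\frac x2+\sin^2\frac y2}}{\cosh\frac x2}\ge\max\Big\{\big|\tanh\tfrac x2\big|,\big|\sin\tfrac y2\big|\Big\}\ge\tfrac25\min\{|z|_\infty,1\}.\tag{6}
$$
The singular values of $\langle L-e^\zeta I\rangle$ are given by the left side of (6) at $z=\zeta-\log\lambda$, for the nonzero eigenvalues $\lambda$ of $L$. Zero eigenvalues give the singular value $1$.

**Lemma 4.** *Let $L$ be symmetric and $\|\langle D\rangle\|\le\varepsilon$ on $\Sigma_t$, where $0<\varepsilon\le1/1440$. Put $h=36\varepsilon$, and let $\alpha\le\beta\le\log(2t)-h$. Among the logarithms of the nonzero eigenvalues of $L$, let $p$ lie in $[\alpha,\beta]$ and $p+k$ lie in $[\alpha-h,\beta+h]$. Then $\det F$ has at least $p-C_0k$ zeros in $\Sigma_t$ with real part in $[\alpha-h,\beta+h]$. Here $C_0>0$ is an absolute constant.*

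*Proof.* *Step 1: Opening two gaps.* Move each of the $k$ marginal logarithms to the nearer of $\alpha$ and $\beta$, keeping the eigenvectors. Call the resulting matrix $\tilde L$. The weight $\Omega$ is still formed from $L$. The difference $K=L-\tilde L$ has rank $k$, and $\|\langle K\rangle\|\le e^h-1\le2h$, since $h\le1/40$.

Let $F_\tau=\tilde L-e^\zeta I+\tau D$ for $\tau\in[0,1]$. Suppose $\zeta\in\Sigma_t$ has $|\cdot|_\infty$-distance at least $d\in[h/6,1]$ from the logarithm of every nonzero eigenvalue of $\tilde L$. By (6), the singular values of $\langle F_0\rangle$ are at least $\frac25e^{-h}d\ge d/3$. Since $\varepsilon\le d/6$,
$$
\|\langle F_\tau\rangle^{-1}\|\le6/d.\tag{7}
$$

Consider the rectangle
$$
R=\{\alpha'\le\mathrm{Re}\,\zeta\le\beta',\ |\mathrm{Im}\,\zeta|\le24h\},\qquad\alpha-\alpha',\ \beta'-\beta\in[h/3,2h/3].
$$
On $\partial R$, (7) holds with $d=h/3$. The number of zeros of $\det F_\tau$ in $R$ is therefore independent of $\tau$, and at $\tau=0$ it equals $p+k$. It remains to bound the winding number along $\partial R$ of
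$$
g=\frac{\det F}{\det F_1}=\det(I+E),\qquad E=\langle K\rangle\langle F_1\rangle^{-1},\quad\operatorname{rank}E\le k .
$$
If $k=0$, then $g=1$ and we are done. Assume $k\ge1$.

*Step 2: Horizontal sides.* Here (7) holds with $d=24h$, so $\|E\|\le1/2$. Thus $|g|\ge2^{-k}$, and $\operatorname{tr}\log(I+E)$ is a continuous logarithm of $g$ whose imaginary part is at most $k\pi/6$ in modulus. The argument of $g$ changes by at most $k\pi/3$ along each of these sides. In particular, $\det F\not\equiv0$, so we can choose $\alpha',\beta'$ such that $g$ has no zeros on $\partial R$.

*Step 3: Vertical sides.* We use Backlund's classical device for bounding a change of argument. On the box
$$
B=\{z:\ |\mathrm{Re}\,z|<h/6,\ |\mathrm{Im}\,z|<25h\},
$$
(7) holds at $\zeta=\beta'+z$ with $d=h/6$. Hence $g(\beta'+z)$ is analytic there, $\|E\|\le72$, and $|g|\le73^k$.

Let $z_0=24h\mathbf j$, choose $|u|=1$ with $u\,g(\beta'+z_0)>0$, and set
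$$
f(z)=\tfrac12\Big(u\,g(\beta'+z)+\overline{u\,g(\beta'-\bar z)}\Big).
$$
This function is analytic on $B$, with $|f|\le73^k$ and $f(z_0)\ge2^{-k}$. On the imaginary axis it equals $\mathrm{Re}(ug)$.

Map $B$ conformally onto the unit disc, sending $z_0$ to $0$. The segment $[-z_0,z_0]$ is mapped into a concentric disc of radius $\rho_0<1$. This radius is an absolute constant, because the configuration scales with $h$. By Jensen's formula, $f$ has at most $k\log146/\log(1/\rho_0)$ zeros on the segment. These zeros cut the segment into pieces, and on each piece the argument of $g$ changes by at most $\pi$. The side at $\alpha'$ is treated identically.

The winding number of $g$ is thus at most $C_0k$ in modulus, and the argument principle completes the proof. ∎

*Proof of Theorem 2.* Take
$$
c=\min\Big\{t_0^{1/n},\ \frac1{8640},\ \frac{\log(1+1/C_0)}{432}\Big\}.
$$
We apply Lemma 3 and put $\varepsilon=6\delta t^{1/n}$. If $\delta=0$, we instead take $\varepsilon>0$ arbitrarily small.

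*(b)* Let $t=t_2$, $h=36\varepsilon\le1/40$, and $J=\lfloor(\log2)/h\rfloor\ge1/(2h)$. For $0\le i\le J$, put $p_i=\nu[t_1e^{-ih},t_2e^{ih}]$. Let $U$ be the number of zeros of $\det F$ in $\Sigma_t$ with $\mathrm{Re}\,\zeta\ge\log(t_1/2)$. By Lemma 3, these give $U$ poles with $\mathrm{Re}\,s\ge0.15(t_1/2)^{1/n}\ge t_1^{1/n}/10$.

For $i<J$, Lemma 4 gives $U\ge p_i-C_0(p_{i+1}-p_i)$, that is,
$$
p_{i+1}-U\ge(1+1/C_0)(p_i-U).
$$
Iterating, we obtain $p_0-U\le(1+1/C_0)^{-J}p_J$. Since $p_J\le\nu[t_1/2,2t_2]$ and $J\ge1/(72\varepsilon)$, this proves (5).

*(a)* Apply (b) with $t_1=t_2=\lambda$, which is permitted because $\log N\ge1$. The first term in (5) is at least $1$. The second is less than $1$, since $c/(\delta\lambda^{1/n})>\log N$.

*(c)* Since $L$ is real, we may assume $\mathrm{Im}\,\lambda\le0$. Let $t=|\lambda|$ and $\nu=\nu[t/2,2t]$, so that $\varepsilon\nu\le1/20$. The squares $|\zeta-\log\lambda|_\infty\le\varrho$, for $0<\varrho\le1/2$, lie in $\Sigma_t$.

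We choose $\varrho$ so that the boundary of the square has $|\cdot|_\infty$-distance at least $3\varepsilon$ from the logarithm of every nonzero eigenvalue. The $\nu$ eigenvalues with modulus in $[t/2,2t]$ exclude a set of values of $\varrho$ of measure at most $6\varepsilon\nu<1/2$. The others exclude none, since $1/2+3\varepsilon<\log2$. So such a $\varrho$ exists.

By (6), $L-e^\zeta I+\tau D$ is invertible on this boundary for all $\tau\in[0,1]$. Its determinant has a zero inside the square at $\tau=0$, and hence also at $\tau=1$. By Lemma 3, this zero gives an unstable pole. ∎

**Remark 1.** The main theorem of [2] is the case $\delta=0$ of (c). For $a_0>0$, take $L=a_0L_{\mathcal G}$ and $a(s)=\sum_ka_ks^k/a_0$. If the diagonal of $L$ is bounded by $d$, Gershgorin's theorem gives $|\lambda|^2\le2d\,\mathrm{Re}\,\lambda$. Thus $\mathrm{Re}\,\lambda_2\to0$ implies $|\lambda_2|\to0$. For $a_0=0$, every constant vector is an equilibrium and consensus fails trivially.

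**Corollary 5.** *Let $n\ge3$ and let Assumption 3 hold. There is $c_1=c_1(n,\kappa,r)>0$ such that consensus requires*
$$
\lambda_2\ge c_1(\log N)^{-n}.
$$
*Leader-follower consensus requires $\sum_{j\in\mathcal N_1}w_{1j}\ge c_1(N-1)(\log N)^{-n}$. It is therefore inadmissible on every undirected graph family in which the leader has bounded weighted degree.*

*Proof.* Combine Lemma 1 with Theorem 2(a). With a leader, the Rayleigh quotient of $\mathbf 1$ bounds the smallest grounded eigenvalue by $\sum_jw_{1j}/(N-1)$, as in [2]. ∎

### C. Affected classes of graphs

In this subsection, $n\ge3$, $|\mathcal N_i|\le q$ and $w_{ij}\le w_{\max}$, with $q$ and $w_{\max}$ fixed.

*1) Graphs of large diameter.* For undirected graphs, the Alon–Milman inequality [11] gives $\lambda_2=O\big((\log N/\operatorname{diam}\mathcal G)^2\big)$. By Corollary 5, no design satisfying Assumption 3 is admissible if
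$$
\operatorname{diam}\mathcal G\,/\,(\log N)^{1+n/2}\to\infty .
$$

*2) Lattices, trees, planar and bounded-genus graphs.* These families satisfy
$$
\lambda_l\le C_1(l/N)^b,\qquad l=1,\dots,N,\tag{8}
$$
with fixed $C_1,b>0$. For $d$-dimensional toric lattices with bounded interaction range, Fourier modes give $b=2/d$. For the other families, and for graphs excluding a fixed minor, (8) holds with $b=1$ by [12, Theorems 1.1–1.2]. Here the instability involves a fixed fraction of all modes.

**Corollary 6.** *Suppose Assumption 3 and (8) hold, and $w_{ij}\ge w_{\min}>0$ on all edges. Then there is $c_2>0$ such that, for all large $N$, at least $c_2N$ poles have real part at least $c_2$.*

*Proof.* The matrix $L$ of Lemma 1 satisfies (8) with the constant $\kappa^2C_1$. For small $t_2$, it thus has at least $\eta N-1$ eigenvalues in $[0,t_2]$, where $\eta=(t_2/(\kappa^2C_1))^{1/b}$. Fix $t_2$ so small that Theorem 2(b) applies and the exponential in (5) is at most $\eta/4$. This is possible because $\eta$ decays only as a power of $t_2$.

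Let $\ell=\lceil4/\eta\rceil$ and $N\ge\ell$. A tree with degrees at most $q$ and more than $q\ell$ nodes splits into two trees with at least $\ell$ nodes each: cut off the largest branch at a centroid. Hence a spanning tree of $\mathcal G$ splits into at most $N/\ell$ trees with at most $q\ell$ nodes each. Each has algebraic connectivity at least $w_{\min}/(q\ell)^2$.

Deleting edges does not increase any Laplacian eigenvalue. So $L$ has at most $\eta N/4$ eigenvalues below $t_1=\min\{t_2,\,w_{\min}/(\kappa q\ell)^2\}$. The quantity (5) is then at least $\eta N/2-1$, and neither $\eta$ nor $t_1$ depends on $N$. ∎

*3) Directed rings.* In (2), let $[L_0x]_i=x_i-x_{i-1}$, with indices modulo $N$. Let $L_1,\dots,L_{n-1}$ have zero row sums, uniformly bounded entries and uniformly bounded range along the ring. They need be neither reciprocal nor circulant.

Telescoping gives $L_k=E_kL_0$ with $\|E_k\|$ bounded. Thus (4) holds with $L=L_0$, $a=1$, $\theta=0$ and bounded $\delta$. The eigenvalues have moduli $2|\sin(\pi l/N)|$, so the count in Theorem 2(c) is at most $6$ for $\lambda=1-e^{2\pi\mathbf j/N}$. Every such design is therefore inadmissible.

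## IV. Examples

### A. The logarithm is attained

For fixed $\delta>0$, Theorem 2(a) asks for more than $\lambda_2\to0$. Under Assumptions 1–2, this cannot be avoided.

**Theorem 7.** *Let $n\ge3$, $a(s)=(1+s)^n-s^n$ and $r=1$. There are positive constants $C,\delta_0,N_0$, depending only on $n$, with the following property. For every $0<\delta\le\delta_0$ and every odd $N\ge N_0$, there is a system (2) with real symmetric $L_k$ such that:*

- *$L=L_0$ is the Laplacian of a connected undirected graph with weighted degrees at most $2$;*
- *Assumption 2 holds with $\theta=1/2$;*
- *consensus is reached, although $\lambda_2^{1/n}(1+\delta\log N)\le C$.*

*For $n=3$, we have in addition $(3-C\delta)L\preceq L_k\preceq(3+C\delta)L$ for $k=1,2$.*

The graph is dense, and $L_1,\dots,L_{n-1}$ may have weights of both signs. We do not claim sharpness within the narrower class of Assumption 3.

*Proof.* Below, $C$ denotes constants depending only on $n$. Let $N=2M+1$ with $M$ large, and let $0<\gamma\le1/3$.

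*Step 1: A nearly normal matrix with a single eigenvalue.* As in [10], we seek a triangular matrix with a large Hermitian part and a bounded skew-Hermitian part. To make the two parts almost commute, we use a shift with slowly varying weights, a device known from [13].

On $\mathbb C^M$, let $Se_i=\sin(\pi i/M)e_{i+1}$ for $i<M$, and $Se_M=0$. Then $S$ is a nilpotent contraction, and its commutator satisfies $\|[S,S^*]\|\le\pi/M$. Put $\rho=1-M^{-1/3}$ and
$$
\varphi(z)=\log\frac2{1-\rho z}=\log2+\sum_{k\ge1}\frac{\rho^kz^k}k,\qquad Z=\gamma\varphi(S)=H+\mathbf jV,
$$
with $H,V$ Hermitian. The only eigenvalue of $Z$ is $\gamma\log2$.

On the closed unit disc, $0\le\mathrm{Re}\,\varphi\le\log(2M)$ and $|\mathrm{Im}\,\varphi|\le\pi/2$. By the Sz.-Nagy dilation theorem, $\varphi(S)$ is a compression of $\varphi$ applied to a unitary operator. Hence
$$
0\preceq H\preceq\gamma\log(2M)I,\qquad\|V\|\le\pi\gamma/2.\tag{9}
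$$
From $\|[S^k,S^{*l}]\|\le kl\pi/M$ and $\sum_{k\ge1}\rho^k\le M^{1/3}$, we get
$$
\|[H,V]\|=\tfrac12\|[Z,Z^*]\|\le\tfrac\pi2\gamma^2M^{-1/3}.\tag{10}
$$
Let $v$ be a unit vector that is constant on the indices $|i-M/2|\le M^{4/5}$ and zero elsewhere. Then $\|Sv-v\|\le CM^{-2/5}$. Since $\|S^kv-v\|\le k\|Sv-v\|$, it follows that $\|\varphi(S)v-\varphi(1)v\|\le CM^{-1/15}$. As $\varphi(1)=\log2+\frac13\log M$, for large $M$ we have
$$
\|H\|\ge\tfrac\gamma3\log M.\tag{11}
$$

*Step 2: A Hermitian matrix polynomial.* Put $\omega_i=e^{\mathbf j\pi(2i-1)/n}$ and $\Phi(y)=\prod_{i=1}^{\lfloor n/2\rfloor}(yI-\omega_iZ)$. Let $\Psi(y)=I$ for even $n$, and $\Psi(y)=yI+H+\sqrt3V$ for odd $n$. Define
$$
Q(y)=\Phi(\bar y)^*\Psi(y)\Phi(y)=y^nI+\sum_{k=1}^nQ_ky^{n-k}.
$$
The $Q_k$ are Hermitian. By (9), every zero of $\det Q$ has real part at most $\sqrt3\pi\gamma/2<1$.

Expand $Q$ in products of $H$ and $V$. The terms without $V$ add up to $y^nI+H^n$. So $Q_k$ for $k<n$, and $Q_n-H^n$ for $k=n$, are fixed linear combinations of products of $k$ factors, at least one of which is $V$. With $G=I+H$, we claim that
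$$
\pm Q_k\preceq C\gamma G^{k-1}\quad(1\le k<n),\qquad\pm(Q_n-H^n)\preceq C\gamma G^{n-1}.\tag{12}
$$

The matrix $X=[G^{1/2},V]$ solves $G^{1/2}X+XG^{1/2}=[H,V]$. Since $G\succeq I$, this gives $\|X\|\le\|[H,V]\|/2$. By (9) and (10), for $p\in\frac12\mathbb Z$ with $|p|\le n$,
$$
\|G^pVG^{-p}\|\le\|V\|+2n\|G\|^n\|X\|\le C\gamma .
$$
Now multiply one of the products on both sides by $G^{-(k-1)/2}$. Move the left power of $G$ to the right, using
$$
G^pH=(HG^{-1})G^{p+1},\qquad G^pV=(G^pVG^{-p})G^p .
$$
There are at most $k-1$ factors $H$, so the final power of $G$ is nonpositive. The result has norm at most $C\gamma$, which proves (12).

*Step 3: The closed loop.* Let $T=Q(1)$. Since $G^n\preceq2^n(I+H^n)$, (12) shows that for small $\gamma$,
$$
\tfrac12(I+H^n)\preceq T\preceq2(I+H^n).\tag{13}
$$
Define $P(s)=s^nT^{-1/2}Q(1+1/s)T^{-1/2}$. Expanding gives $P(s)=s^nI+a(s)L+\Delta(s)$, where $L=T^{-1}$ and
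$$
\Delta(s)=\sum_{k=1}^{n-1}s^k\big[(1+s)^{n-k}-s^{n-k}\big]\,T^{-1/2}Q_kT^{-1/2}.\tag{14}
$$
Thus $P$ is monic of degree $n$, and $P(0)$ is invertible. Every zero of $\det P$ satisfies $\mathrm{Re}(1+1/s)<1$, that is, $\mathrm{Re}\,s<0$.

By (13), $(|s|G)^{k-1}\preceq I+|s|^nG^n\preceq C(I+|s|^nT)$. Together with (12), this yields
$$
\pm|s|^{k-1}T^{-1/2}Q_kT^{-1/2}\preceq C\gamma(L+|s|^nI).
$$
So (4) holds with $\theta=1/2$ if $\gamma$ is a sufficiently small fixed multiple of $\delta$. By (11) and (13), $\|L\|\le2$ and the smallest eigenvalue of $L$ is at most $2(3/(\gamma\log M))^n$. These two bounds give the inequality claimed for $\lambda_2$.

For $n=3$, direct expansion gives $Q_1=2\sqrt3V$, while $Q_2-4V^2$ is a fixed multiple of $[H,V]$. Both $Q_1$ and $Q_2$ therefore have norm at most $C\gamma$. By (14),
$$
L_1=L^{1/2}(3I+Q_1)L^{1/2},\qquad L_2=L^{1/2}(3I+2Q_1+Q_2)L^{1/2},
$$
which gives the additional claim.

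*Step 4: Realization on a graph.* Replace each coefficient $A+\mathbf jB$ of $P$, with $A,B$ real, by the real symmetric matrix $\left[\begin{smallmatrix}A&-B\\B&A\end{smallmatrix}\right]$. Up to a fixed unitary similarity, this is the direct sum of the coefficient and its conjugate. All the properties above are preserved.

Let $\mu_1\ge\dots\ge\mu_{N-1}>0$ be the eigenvalues of the new constant coefficient, and put $\mu_N=0$. Let $\Pi_i$ be the $N\times N$ Laplacian of the clique on nodes $1,\dots,i+1$ with weights $1/(i+1)$. The $\Pi_i$ are nested orthogonal projections of rank $i$. Hence
$$
L_{\mathcal G}=\sum_{i=1}^{N-1}(\mu_i-\mu_{i+1})\Pi_i
$$
is the Laplacian of a connected graph, with eigenvalues $\mu_1,\dots,\mu_N$. Its diagonal entries are at most $\mu_1\le2$.

Identify $\mathbb R^{N-1}$ isometrically with $\mathbf 1^\perp$ so that the constant coefficient becomes $L_{\mathcal G}$, and extend each $L_k$ by $L_k\mathbf 1=0$. The dynamics on $\mathbf 1^\perp$ are asymptotically stable, so consensus is reached. ∎

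### B. Reciprocity cannot be omitted

Symmetric position coupling combined with asymmetric velocity coupling is known to benefit platoons with two integrators [14]. The same idea shows that Corollary 5 fails without the condition $k_{ij}=k_{ji}$.

Take $n=3$, $m_i=1$ and an undirected path with weights $w$. For $\alpha>1$, let
$$
k_{i,i-1}(s)=f(s)=(1+\alpha s)^2,\qquad k_{i,i+1}(s)=b(s)=(1+s)^2 .
$$
The position coupling is symmetric, with $\lambda_2\le\pi^2w/N^2$. The differences $x_{i+1}-x_i$ have a tridiagonal Toeplitz characteristic matrix, with diagonal $s^3+w(f+b)$ and off-diagonals $-wf$ and $-wb$. Its determinant is the product, over $\mu=2-2\cos(l\pi/N)$ for $l=1,\dots,N-1$, of
$$
s^3+w\big((\alpha-1)^2+\alpha\mu\big)s^2+w\mu(1+\alpha)s+w\mu .
$$
If $2w(\alpha-1)^2\ge1$, each factor satisfies the Routh–Hurwitz criterion. This design reaches consensus for every $N$.

## V. Conclusions

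The loss of stability in high-order consensus persists when agents and gains are not identical. With bounded, nondegenerate and reciprocal dynamics, no tuning achieves consensus once $\lambda_2$ falls below a constant multiple of $(\log N)^{-n}$. On lattices and planar graphs with bounded degrees and weights bounded above and below, a fixed fraction of the modes then grows at a rate independent of $N$.

Two questions remain open. The networks that attain the logarithm are dense and may use signed weights, and we do not know whether it is needed for positive reciprocal gains on graphs of bounded degree. Also, non-normal Laplacians, settled for identical gains in [3], are not treated here in general. The example in Section IV-B shows that an extension to them must restrict the asymmetry of the gains.

## References

[1] W. Ren, K. L. Moore and Y. Chen, "High-order and model reference consensus algorithms in cooperative control of multivehicle systems," *J. Dyn. Syst. Meas. Control*, vol. 129, 2007.

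[2] E. Tegling, B. Bamieh and H. Sandberg, "Localized high-order consensus destabilizes large-scale networks," *American Control Conf.*, 2019. arXiv:1907.02465.

[3] E. Tegling, B. Bamieh and H. Sandberg, "Scale fragilities in localized consensus dynamics," *Automatica*, vol. 153, 2023. arXiv:2203.11708.

[4] P. Barooah and J. P. Hespanha, "Error amplification and disturbance propagation in vehicle strings with decentralized linear control," *IEEE Conf. Decision and Control*, 2005.

[5] S. K. Yadlapalli, S. Darbha and K. R. Rajagopal, "Information flow and its relation to stability of the motion of vehicles in a rigid formation," *IEEE Trans. Autom. Control*, vol. 51, 2006.

[6] I. Herman, D. Martinec, J. J. P. Veerman and M. Sebek, "Stability of a circular system with multiple asymmetric Laplacians," *IFAC-PapersOnLine*, vol. 48, 2015.

[7] J. Hansson and E. Tegling, "A closed-loop design for scalable high-order consensus," *IEEE Conf. Decision and Control*, 2023.

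[8] A. S. Markus and V. I. Matsaev, "Comparison theorems for spectra of linear operators, and spectral asymptotics," *Trudy Moskov. Mat. Obshch.*, vol. 45, 1982.

[9] A. A. Shkalikov, "Eigenvalue asymptotics of perturbed self-adjoint operators," arXiv:1202.5204, 2012.

[10] W. Kahan, "Spectra of nearly Hermitian matrices," *Proc. Amer. Math. Soc.*, vol. 48, pp. 11–17, 1975.

[11] N. Alon and V. D. Milman, "$\lambda_1$, isoperimetric inequalities for graphs, and superconcentrators," *J. Combin. Theory Ser. B*, vol. 38, 1985.

[12] J. A. Kelner, J. R. Lee, G. N. Price and S.-H. Teng, "Metric uniformization and spectral bounds for graphs," *Geom. Funct. Anal.*, vol. 21, 2011. arXiv:1008.3594.

[13] I. D. Berg, "On approximation of normal operators by weighted shifts," *Michigan Math. J.*, vol. 21, 1975.

[14] I. Herman, S. Knorn and A. Ahlén, "Disturbance scaling in bidirectional vehicle platoons with different asymmetry in position and velocity coupling," *Automatica*, vol. 82, 2017. arXiv:1604.00868.
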